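# SEAM: Moments and Signed Centroids Are a Near-Optimal Memory for Continual Cross-Entropy with Bounded Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual least squares needs only two moment matrices. We determine, up to logarithmic factors, the memory that cross-entropy needs instead. We consider worst-case streams of $n$ examples fixed in advance, unit-ball features of dimension $r$ at least polylogarithmic in $n$, a fixed number of classes, and readouts with logit range at most a fixed $\rho$. Let $w_m$ be the error with which the best $m$ data-dependent functions approximate all softmax outputs. With memory for $m\ge r$ vectors, the optimal excess training loss is governed by $t=w_m/\sqrt m$, the product of a moment error and a sampling error. It equals $t^2/(\bar\lambda+1/r+t)$ for every sufficiently small mean-loss penalty $\bar\lambda\ge0$, provided $t\ge1/n$. Our learner, SEAM, attains this rate, and no randomized encoding of the past improves on it. For an even number of classes, $r\le n^{1/2-\Omega(1)}$ and $\bar\lambda\le1/r$, excess loss $r/n$ costs $n^{1/2+o(1)}$ vectors when $\rho\le\pi$. It costs polynomially more when $\rho>\pi$, and $n^{1-\Theta(1/\rho)}$ for large $\rho$. In the same regime, weighted replay needs at least $(rn)^{1/2-o(1)}$ examples.

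## 1 Introduction

On a frozen encoder, a continual ridge classifier can reproduce joint training exactly (Zhuang et al., 2022). Cross-entropy lacks such a sufficient statistic. Existing methods therefore retain examples, synthetic inputs, or a mixture of moments and points (Khan & Swaroop, 2021; Jung et al., 2025; Anonymous, 2027).

Our starting point is QUILT (Anonymous, 2027), which pairs exact moments with class-wise centroids. That work proves that finitely many polynomial moments cannot determine the cross-entropy gradient. Its consistency guarantee requires two Gaussian classes, and it notes that repeated compression may accumulate error. It leaves open how close a bounded memory can come to joint training, and whether moments with points are the right way to spend that memory.

We answer both questions for bounded logits. Replacing softmax outputs by their best $m$-dimensional approximations gives gradient error at most $w_m$. Sampling $m$ examples gives error of order $1/\sqrt m$. A memory that does both can achieve the *product* of these errors, even under repeated compression. Our main result is that this product is optimal among all memories, up to logarithmic factors, in the parameter range stated in the abstract. The lower bound allows arbitrary encodings and unlimited computation.

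One change to the usual point memory is needed: each stored point carries a vector weight, which is a signed combination of past features. This doubles the storage per point. At moderate logit range, it saves a factor of about $\sqrt r$ over every weighted replay method.

We also bound $w_m$ explicitly. In the regime of Corollary 4, staying within statistical precision of joint training takes about $\sqrt n$ vectors at moderate logit range, and nearly $n$ at large range. This holds even in polylogarithmic dimension, where least squares needs only polylogarithmic memory.

## 2 Problem Setting and Motivation

The stream consists of examples $(x_i,y_i)$, $i\le n$, with $x_i\in\mathbb R^r$, $\|x_i\|\le1$ and $y_i\in[v]$. It is fixed independently of the learner's randomness. Readouts belong to

$$\mathcal B=\mathcal B(r,\rho)=\{B\in\mathbb R^{r\times v}: B\mathbf 1=0,\ \|b_y-b_{y'}\|\le\rho\ \text{ for all columns } b_y,b_{y'}\}.$$

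Thus $\rho$ bounds the logit range, and $\|B\|_F\le\rho_1:=\sqrt v\rho$. With $p_{B,y}(x)=\mathrm{softmax}(B^\top x)_y$, the joint objective is

$$F(B)=-\sum_i\ln p_{B,y_i}(x_i)+\tfrac\lambda2\|B\|_F^2,\qquad \bar\lambda=\lambda/n. \tag{1}$$

An *$S$-bit learner* retains one of $2^S$ states between arrivals. Temporary workspace and random bits are free. It knows the parameters above and outputs $\widehat B\in\mathcal B$. Define

$$\mathcal E^\star(S)=\inf_{\text{learner}}\ \sup_{\text{stream}}\ \frac1n\,\mathbb E\Big[F(\widehat B)-\min_{\mathcal B}F\Big]. \tag{2}$$

The upper bound allows one example per arrival. The lower bound needs only two arrivals.

Write $G=\sum_ix_ix_i^\top$ and $H=\sum_ix_ie_{y_i}^\top$. Column $y$ of the gradient is

$$\sum_ip_{B,y}(x_i)\,x_i-He_y+\lambda b_y. \tag{3}$$

If every $p_{B,y}$ lay in the span of $m$ functions $\psi_l$, the $m$ vector moments $\sum_i\psi_l(x_i)x_i$ would determine the first term. The distance from this situation is the Kolmogorov width

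$$w_m=w_m(r,\rho)=\sup_\mu\ \min_{\dim V\le m}\ \max_{B\in\mathcal B,\,y}\ \mathrm{dist}_{L^2(\mu)}(p_{B,y},V), \tag{4}$$

where $\mu$ ranges over finitely supported distributions on the unit ball.

Throughout, $L=\lceil\log_2(2n)\rceil$ and $\|a\|_A^2=\mathrm{tr}(a^\top Aa)$. Positive constants $c,C$ depend only on $v,\rho$ unless stated otherwise.

## 3 Learning from Moments and Signed Centroids

### 3.1 Compress While Preserving the Best Moments

A *summary* is a list $\mathcal Q=\{(z_j,a_j)\}$ of features $z_j$ and weights $a_j\in\mathbb R^r$. It represents the map $\mathcal Q(f)=\sum_jf(z_j)a_j$. The list $\{(x_i,x_i)\}$ represents the first term of (3) exactly.

Fix $A\succ0$ and discard zero weights. The *mass* of the summary is $W=\sum_j\|a_j\|_{A^{-1}}$. Put $\mu_j=\|a_j\|_{A^{-1}}/W$ and $u_j=a_j/\|a_j\|_{A^{-1}}$. Choose a nonzero subspace $V$ attaining the minimum in (4) for $\mu$. Let $\psi_j$ list the values at $z_j$ of an orthonormal basis of $V$. With $M=16mL^2$, compression has three steps.

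1. Draw $j_1,\dots,j_M$ independently from $\mu$. Form the moment error $\Xi=\mathbb E_\mu[\psi u^\top]-M^{-1}\sum_l\psi_{j_l}u_{j_l}^\top$. Redraw until $\|\Xi A^{-1/2}\|_F^2\le4m/M$.
2. Independently draw $i_1,\dots,i_M$ with probabilities $\mu_j\chi_j$, where $\chi_j=(1+\|\psi_j\|^2/\dim V)/2$. Put $\omega_l=1/(M\chi_{i_l})$ and $\Gamma=\sum_l\omega_l\psi_{i_l}\psi_{i_l}^\top$. Redraw until $\Gamma\succeq I/2$.
3. Return the $2M$ pairs $(z_{j_l},\,Wu_{j_l}/M)$ and $(z_{i_l},\,W\omega_l\Xi^\top\Gamma^{-1}\psi_{i_l})$.

**Proposition 1 (One compression).** *The output $\mathcal Q'$ has mass at most $(1+1/L)W$. For every fixed function $f$,*

$$\mathbb E\|\mathcal Q'(f)-\mathcal Q(f)\|_{A^{-1}}^2\le\frac{7W^2}{M}\,\mathrm{dist}_{L^2(\mu)}(f,V)^2. \tag{5}$$

The first sample estimates the sum, and the second repairs its moments in $V$. The repair adds little mass, so it can be repeated through $L$ levels. Appendix A.1 gives the proof.

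### 3.2 Merge Summaries and Fit the Readout

For a target $t$, define

$$\Psi(t)=\frac{t^2}{\bar\lambda+1/r+t},\qquad\lambda'=\lambda+n\Psi(t). \tag{6}$$

**Algorithm 1: SEAM.**

**Retain:** $G$, $H$, and $T=\lceil CL\rceil$ independent collections of summaries.

**For each example $(x,y)$:**

1. Update $G,H$ and set $A=G+\lambda'I$.
2. Append $(x,x)$ to each collection's buffer. A buffer of $2M$ pairs becomes a level-zero summary.
3. Whenever a collection has two summaries of equal level, compress their union in the current metric $A$. Give the result the next level.

**Fit:** Set $B_0=0$. For $s=1,\dots,T$, use all pairs in collection $s$, including its buffer, to compute

$$\widehat g=\sum_ja_j\,\mathrm{softmax}(B_{s-1}^\top z_j)^\top-H+\lambda'B_{s-1},\qquad B_s=\arg\min_{B\in\mathcal B}\ \langle\widehat g,B\rangle+\|B-B_{s-1}\|_A^2.$$

Return $B_T$.

**Resources.** There are $O(TLM)$ pairs, and $O(L)$ bits per coordinate suffice. For $m\ge r$, the state has $O(mrL^5)$ bits. The exact label term and the Gram-matrix update metric come from QUILT and from Böhning (1992).

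## 4 The Optimal Memory–Loss Tradeoff

### 4.1 The Product of the Two Errors Is Optimal

**Theorem 2 (Product law).** *Fix $v\ge2$ and $\rho>0$. There are $c,C>0$ such that the following hold whenever $n\ge C$, $L^4\le r\le m\le n$, $0\le\bar\lambda\le c$ and $1/n\le t\le1$.*

*(a) If $t\ge w_m/\sqrt m$, then SEAM achieves $\mathcal E^\star(CmrL^5)\le CL\,\Psi(t)$.*

*(b) If $t\le w_m/\sqrt m$, then $\mathcal E^\star(S)\ge\Psi(t)/L^C$ for every $1\le S\le mr/L^C$.*

*Part (b) holds with two arrivals. For $v=2$, each arrival can consist of a single class.*

For (b), a large width supplies a softmax matrix with many large singular values. We invert it to hide about $mr$ random signs in a small fraction of the first arrival's coordinates. The second arrival cancels the gradient in the remaining coordinates at a chosen readout. Any improvement on that readout must correlate with the hidden signs, and a short state cannot provide enough correlation. Appendices A.2–A.5 give the proofs.

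### 4.2 How Many Moments Softmax Needs

Let $\mathrm{Ent}$ denote binary entropy in nats. For $0<a<1$ and $0<\theta<\pi/2$, put

$$I(a,\theta)=-a\ln\sin\theta-(1-a)\ln\cos\theta+\pi\theta/\rho,$$

and define

$$\beta_-=\min\Big\{1,\frac4\pi\arctan\frac\pi\rho\Big\},\qquad\beta_+=\inf_{a,\theta}\frac{2I(a,\theta)}{\mathrm{Ent}(a)}-1. \tag{7}$$

**Proposition 3 (Softmax widths).** *Fix $v,\rho$ and let $m\to\infty$.*

*(a) Uniformly in $r$, $w_m^2\le m^{-\beta_-+o(1)}$. If $\rho<\pi$, then $w_m^2\le C/m$.*

*(b) If $v$ is even and $r/\log m\to\infty$, then $w_m^2\ge m^{-\beta_+-o(1)}$.*

*(c) Always $\beta_+\le\min\{1,6/\rho\}$. If $\rho>\pi$, then $\beta_+<1$.*

The value $\pi$ is the distance from the real axis to the nearest pole of the sigmoid. The subspaces in (a) are leading eigenspaces of an explicit kernel matrix. SEAM therefore attains these rates using only sampling, linear algebra and convex optimization.

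### 4.3 Consequences for Joint Training and Replay

In a regular well-specified model, joint maximum likelihood has excess risk of order $r/n$. This makes $r/n$ a natural tolerance for a continual learner.

**Corollary 4 (Memory at statistical precision).** *Fix an even $v$, $\rho>0$ and $b<1/2$. Suppose $L^4\le r\le n^b$ and $0\le\bar\lambda\le1/r$. The least $S$ with $\mathcal E^\star(S)\le r/n$ satisfies*

$$r\,n^{1/(1+\beta_+)-o(1)}\le S\le r\,n^{1/(1+\beta_-)+o(1)}. \tag{8}$$

*Both exponents equal $1/2$ for $\rho\le\pi$. Both exceed $1/2$ for $\rho>\pi$, and both are $1-\Theta(1/\rho)$ as $\rho\to\infty$.*

An *$R$-example replay learner* retains at most $R$ observed examples, rounded coordinatewise to $O(L)$ bits, and $O(RL)$ arbitrary further bits. These bits may hold scalar weights and teacher predictions. They may also hold the rounded moments when $R\ge r^2$.

**Proposition 5 (The cost of replay).** *Fix $v,\rho$. Suppose $n\ge C$, $\min(m,r)\ge L^4$, $mr\le n$, $0\le\bar\lambda\le c$ and $1/n\le t\le w_m/\sqrt m$. Every replay learner with $1\le R\le mr/L^C$ has worst-case expected excess at least $\Psi(t/\sqrt r)/L^C$. In the setting of Corollary 4, excess $r/n$ therefore requires $R\ge(rn)^{1/2-o(1)}$.*

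In effect, $R$ replayed examples can exploit only about $R/r$ vector moments. The same number of signed centroids can exploit about $R$.

## 5 Related Work

**Continual memories.** K-priors and Compact Memory reconstruct past gradients from stored inputs (Khan & Swaroop, 2021; Jung et al., 2025). Alvarez (2026) rules out exact cumulative logistic regression from a fixed-dimensional continuous state. Chen et al. (2022) prove memory lower bounds for continual PAC learning. Theorem 2 gives the approximate memory–loss tradeoff for softmax readouts.

**Logistic coresets and streaming optimization.** Karnin & Liberty (2019) approximate logistic loss within $\varepsilon$ on the unit ball using $O(\sqrt r/\varepsilon)$ examples. Huggins et al. (2017) use polynomial moments. Lower bounds by Munteanu et al. (2018) and Dexter et al. (2024) concern relative error with unrestricted readouts. Andoni et al. (2020) append examples to steer an SVM optimizer, an idea we also use. Their high-dimensional optimization bounds leave a gap between $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$.

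**Attention compression.** The closest precedent is Chen et al. (2026). They combine polynomial moments with a coreset and obtain nearly tight bounds for evaluating attention in polylogarithmic dimension. Our result concerns optimization, uses data-dependent moments, and tracks polynomial dependence on dimension. WildCat uses vector weights on selected keys (Schröder & Mackey, 2026). Haris & Onak (2025) hide bits in value coordinates, and Liberty et al. (2026) exhibit a square-root dimension cost for attention coresets.

**Sampling and approximation tools.** Our compression adapts survey calibration (Deville & Särndal, 1992) and optimally weighted least squares (Cohen & Migliorati, 2017). That approximation and Monte Carlo errors can multiply is known in randomized integration (Nakatsukasa, 2018; Krieg, 2019). We also use merge-and-reduce (Bentley & Saxe, 1980), volume sampling (Deshpande et al., 2006), a kernel of the type used by Shalev-Shwartz et al. (2011), and hypercube spectra as in Li et al. (2020). The contribution here is the matching characterization for continual learning against arbitrary memories.

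## 6 Discussion and Limitations

The theorem supports combining moments with points, with two refinements: the moments should adapt to the data, and the point weights should be vectors. It does not show that QUILT's class-pure centroids attain the rate. Proposition 5 does not apply to those centroids either, since they are not observed examples.

The guarantees concern worst-case training loss. Constants can grow exponentially in $\rho$ and rapidly in $v$, and we report no experiments. We do not give an efficient procedure for finding the optimal subspace in (4). For $\rho>\pi$, Theorem 2 remains tight in terms of $w_m$, but Proposition 3 only brackets the numerical exponent of $w_m$.

## A Proofs

Call a matrix $D$ *centered* if $D\mathbf1=0$. On $\mathcal B$, all predicted probabilities are at least $\kappa=e^{-\rho}/v$. The logit Hessian is the covariance form of these probabilities. Hence, for centered $D$,

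$$\kappa\|D\|_G^2+\lambda\|D\|_F^2\le\nabla^2F(B)[D,D]\le\|D\|_G^2+\lambda\|D\|_F^2. \tag{9}$$

### A.1 Proof of Proposition 1

Multiplying weights by $A^{-1/2}$ reduces to $A=I$. Define

$$\mathrm{Err}(f)=M^{-1}\sum_lf(z_{j_l})u_{j_l}-\mathbb E_\mu[fu].$$

Before conditioning, $\mathbb E\|\mathrm{Err}(f)\|^2\le\|f\|_\mu^2/M$. Thus $\mathbb E\|\Xi\|_F^2\le m/M$, and step 1 accepts with probability at least $3/4$.

The matrix Chernoff bound (Tropp, 2012) states that independent $d\times d$ matrices $0\preceq X_l\preceq bI$ with $\sum_l\mathbb EX_l=I$ satisfy $\Pr(\lambda_{\min}(\sum_lX_l)<1/2)\le de^{-1/(8b)}$. Here $d\le m$ and $b=2m/M$. Step 2 therefore accepts with probability at least $1/2$.

The first sample has mass $W$. Since $\sum_l\omega_l\le2$, Cauchy–Schwarz bounds the mass of the second by

$$W\sqrt{2\,\mathrm{tr}(\Xi^\top\Gamma^{-1}\Xi)}\le2W\|\Xi\|_F\le4W\sqrt{m/M}=W/L.$$

Let $\beta(f)=\Gamma^{-1}\sum_l\omega_l\psi_{i_l}f(z_{i_l})$ be the least-squares coefficient of $f$. Let $h$ be the component of $f$ orthogonal to $V$. Least squares reproduces $V$, so

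$$\mathcal Q'(f)-\mathcal Q(f)=W\,\mathrm{Err}(f-\psi^\top\beta(f))=W\,\mathrm{Err}(h-\psi^\top\beta(h)).$$

The last argument has squared norm $\|h\|_\mu^2+\|\beta(h)\|^2$. Moreover,

$$\|\beta(h)\|^2\le2\beta(h)^\top\Gamma\beta(h)\le2\sum_l\omega_lh(z_{i_l})^2.$$

The right side has mean $2\|h\|_\mu^2$ before conditioning, and at most $4\|h\|_\mu^2$ afterward. The two accepted samples are independent. The mean squared error is thus at most $(4/3)\cdot5W^2\|h\|_\mu^2/M$. ∎

### A.2 Proof of Theorem 2(a)

**Accumulated error.** Let $A_i$ be the metric after example $i$, with $A_0=\lambda'I$ and $A=A_n$. The determinant lemma gives $x_i^\top A_i^{-1}x_i\le\ln(\det A_i/\det A_{i-1})$. Since $1/(3n)\le\lambda'\le2n$,

$$d_\star:=\sum_i\|x_i\|_{A_i^{-1}}^2\le\ln\det(I+G/\lambda')\le CL\min\{r,n/\lambda'\}.$$

The norms $\|\cdot\|_{A_i^{-1}}$ decrease with $i$, and there are at most $L$ levels. By Proposition 1, every summary has mass at most $e\sum_i\|x_i\|_{A_i^{-1}}$, summed over the examples it represents.

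Fix $f=p_{B,y}$. The final error of a collection is the sum of its compression errors. Apply (5) conditionally on the past and use Minkowski's inequality. Summaries at one level represent disjoint examples, so the root mean squared error in $\|\cdot\|_{A^{-1}}$ is at most

$$L\,e\sqrt{7/M}\;w_m\sum_i\|x_i\|_{A_i^{-1}}\le2t\sqrt{nd_\star}.$$

Let $F'$ be (1) with penalty $\lambda'$. Collection $s$ is independent of $B_{s-1}$. Its gradient error $E=\widehat g-\nabla F'(B_{s-1})$ therefore satisfies $\mathbb E\|E\|_{A^{-1}}^2\le4vt^2nd_\star$.

**Optimization.** By (9), $F'$ is $1$-smooth and $\kappa$-strongly convex in $\|\cdot\|_A$ on $\mathcal B$. Let $B^\star$ minimize it, and put $\delta_s=F'(B_s)-F'(B^\star)$. For $D=B_s-B_{s-1}$, smoothness and Young's inequality give

$$\delta_s-\delta_{s-1}\le\langle\widehat g,D\rangle+\|D\|_A^2+\tfrac12\|E\|_{A^{-1}}^2.$$

The update minimizes the first two terms. We may therefore replace $D$ by $\theta D_\star$, where $D_\star=B^\star-B_{s-1}$ and $\theta=\kappa/3$. Young's inequality and strong convexity then give

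$$\delta_s-\delta_{s-1}\le\theta\langle\nabla F'(B_{s-1}),D_\star\rangle+\tfrac32\theta^2\|D_\star\|_A^2+\|E\|_{A^{-1}}^2\le-\theta\delta_{s-1}+\|E\|_{A^{-1}}^2.$$

Since $\delta_0\le n\ln v$, we obtain $\mathbb E\delta_T/n\le n^{-2}+Ct^2d_\star$.

If $t>\bar\lambda+1/r$, then $\Psi(t)\ge t/2$. So in all cases $\bar\lambda+1/r+\Psi(t)\ge(\bar\lambda+1/r+t)/2$, and

$$t^2\min\{r,n/\lambda'\}\le\frac{2t^2}{\bar\lambda+1/r+\Psi(t)}\le4\Psi(t).$$

Finally, $n^{-2}\le3\Psi(t)$ and $0\le F'-F\le n\Psi(t)\rho_1^2/2$ on $\mathcal B$. The loss bound follows.

**Precision.** Round incoming coordinates toward zero to multiples of $n^{-10}$. This changes $F$ by $O(n^{-8})$ on $\mathcal B$, and $G,H$ are then exact with $O(L)$ bits per entry.

Round weights to the same grid after each compression. Every norm used above is within a factor $\sqrt{3n}$ of the Euclidean norm, and compression occurs only if $4M\le n$. Each rounding thus changes the mass, and each $\mathcal Q(p_{B,y})$, by $O(n^{-8})$. There are at most $n$ compressions per collection, so these changes are absorbed by $\Psi(t)\ge1/(3n^2)$. The mass bound keeps all weights polynomially bounded. Hence $O(L)$ bits per coordinate suffice. ∎

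### A.3 Reserving Coordinates Preserves the Width

**Lemma 6.** *There are integers $2\le K\le CL$ and $J=3K^2L$ such that, for $r\ge J$, $q_0=1-K^{-2}$ and every $m'$,*

$$w_{Jm'}(r,\rho)\le C\,w_{m'}(r-\lfloor r/J\rfloor,\,q_0\rho)+Cn^{-3}.$$

*Proof.* A function analytic near a cube has polynomial approximations whose error decays exponentially in the degree (Trefethen, 2017). Choose $K$ so that each softmax coordinate is within $n^{-3}$ of a degree-$K$ polynomial on $[-\rho,\rho]^v$.

Write $w'$ for the width on the right side. Fix $\mu$ and divide the coordinates into $J$ blocks, each of size at least $\lfloor r/J\rfloor$. For each block, take an optimal $m'$-dimensional subspace for the marginal of $\mu$ with that block deleted. Let $V$ be the sum of these subspaces. Then $\mathrm{dist}(p_{B,y},V)\le w'$ whenever $B\in\mathcal B(r,q_0\rho)$ vanishes on some block.

Now fix $B\in\mathcal B(r,\rho)$ and $y$. Form $B^{(q)}$ from $qB$ by keeping each block independently with probability $q$ and zeroing it otherwise. Set $f_q=\mathbb E\,p_{B^{(q)},y}$, so $f_1=p_{B,y}$. For $q\le q_0$, all blocks survive with probability at most $q_0^J\le n^{-3}$. By convexity, $\mathrm{dist}(f_q,V)\le w'+n^{-3}$.

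Replacing softmax by its polynomial approximation changes $f_q$ by at most $n^{-3}$. It also makes $f_q$ a polynomial in $q$ of degree at most $2K$. By Chebyshev's extremal inequality, such a polynomial bounded by one on $[0,q_0]$ has absolute value at most $T_{2K}(2/q_0-1)\le e^5$ at $q=1$. Apply this to its inner product with each unit vector in $V^\perp$. ∎

### A.4 A Finite Witness for the Width

**Lemma 7.** *Suppose $w_{16k}(r_0,\rho_0)^2\ge4\tau>0$. There are unit-ball points $u_1,\dots,u_{8k}$ and readouts $B_1,\dots,B_{2k}\in\mathcal B(r_0,\rho_0)$ such that the matrix $[p_{B_i,y}(u_j)]$, with rows $(i,y)$, has $k$ singular values at least $\sqrt{k\tau/2}$.*

*Proof.* We first prove a selection fact. Let a finitely supported random vector have second-moment eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ with $\sum_{j\ge2q}\lambda_j\ge\tau$. Then some $2q$ support points have a Gram matrix with $q$ eigenvalues at least $\tau/2$.

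Let $\Gamma$ be the Gram matrix of $2q$ independent draws. Let $e_j$ be the elementary symmetric polynomials in the eigenvalues $\lambda_l$. Cauchy–Binet gives

$$\mathbb E\det\Gamma=(2q)!\,e_{2q}>0,\qquad\mathbb E\,\mathrm{tr}\,\mathrm{adj}\,\Gamma=(2q)!\,e_{2q-1}.$$

Also $2q\,e_{2q}\ge\tau e_{2q-1}$, because any $2q-1$ indices omit eigenvalue mass at least $\tau$. Thus $2q\det\Gamma-\tau\,\mathrm{tr}\,\mathrm{adj}\,\Gamma$ has nonnegative mean. It is nonpositive on singular outcomes, so some nonsingular outcome has $\mathrm{tr}\,\Gamma^{-1}\le2q/\tau$. That outcome has fewer than $q$ eigenvalues below $\tau/2$, which proves the fact.

Next choose $\mu$ for which the squared width is at least $2\tau$. Let $\nu$ range over distributions on the functions $f=p_{B,y}$. The minimax theorem gives

$$\tau_\star:=\max_\nu\sum_{j>8k}\lambda_j(\mathbb E_\nu f\otimes f)=\min_{0\preceq\Pi\preceq I,\ \mathrm{tr}\,\Pi\le8k}\ \max_f\ \langle f,(I-\Pi)f\rangle_\mu.$$

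For an optimal $\Pi$, the eigenvectors with eigenvalue at least $1/2$ span at most $16k$ dimensions. Every $f$ has squared distance at most $2\tau_\star$ from their span. Hence $\tau_\star\ge\tau$. By Carathéodory's theorem, the optimal $\nu$ can have finite support.

Apply the selection fact to $(f(u))_f\in L^2(\nu)$ with $u\sim\mu$. Its second moment has the same nonzero eigenvalues as $\mathbb E_\nu f\otimes f$. We obtain $8k$ points for which $[\mathbb E_\nu f(u_j)f(u_{j'})]$ has $4k$ eigenvalues at least $\tau/2$.

This matrix is the second moment of $(f(u_j))_j$ with $f\sim\nu$. Its eigenvalues from index $2k$ onward sum to at least $k\tau$. A second selection gives $2k$ functions whose value matrix has $k$ squared singular values at least $k\tau/2$. Adding the other classes' rows cannot decrease them. ∎

### A.5 Proof of Theorem 2(b)

In this subsection, $\lesssim$ hides a factor $L^C$ independent of $S$, and $\approx$ denotes both inequalities.

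**The matrix.** Take $K,J,q_0$ from Lemma 6, and put

$$r_1=\lfloor r/J\rfloor,\quad r_0=r-r_1,\quad\alpha=\sqrt{q_0},\quad k=\lfloor m/(16J)\rfloor,\quad k'=k-1.$$

For large $n$, we have $r_1\approx r$ and $k'\approx m$. Since $w_m\ge t\sqrt m\ge1/n$, Lemma 6 lets us apply Lemma 7 with $\rho_0=q_0\rho$ and $\tau=ct^2m$.

Set $P_{(i,y),j}=p_{B_i,y}(u_j)-\mathbf1\{y=1\}$. The subtracted matrix has rank one, so $P$ has $k'$ singular values at least $s_0=\sqrt{k\tau/2}$. Let $U$ contain the corresponding left singular vectors, with blocks $U_i\in\mathbb R^{v\times k'}$. They lie in the column span of $P$, so $\mathbf1^\top U_i=0$. The matrix $\Theta=s_0P^+U$ satisfies $\|\Theta\|\le1$ and $P\Theta=s_0U$.

Let $\mathcal Y$ consist of those $Y\in\{\pm1\}^{k'\times r_1}$ for which all entries of $\Theta Y$ and $UY$ have magnitude at most $\Lambda=C\sqrt L$, and $\|Y\|\le C(\sqrt{k'}+\sqrt{r_1})$. For a uniform sign matrix, the entry bounds hold jointly with probability at least $3/4$ by Hoeffding's inequality. The norm bound also holds with probability at least $3/4$ (Vershynin, 2018, Theorem 4.4.5). So $\mathcal Y$ contains at least half of all sign matrices. Draw $Y$ uniformly from $\mathcal Y$.

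**The first arrival.** Put $\gamma=1/(K\Lambda\sqrt{r_1})$, and let $\zeta_j$ be row $j$ of $\gamma\Theta Y$. Then $\|\zeta_j\|\le1/K$, so $(\alpha u_j,\zeta_j)$ lies in the unit ball. Present each such feature $n_1=\lfloor c_1n/(8k)\rfloor\approx n/m$ times with label 1. Here $c_1\le1/2$ is a small constant.

**The second arrival.** Draw $i\in[2k]$ uniformly and independently of $Y$. Put $B_i^0=(B_i/\alpha;\,0)\in\mathcal B(r,\alpha\rho)$. Present the following examples:

- $(\xi_y,0)$ with label $y$, repeated $n_2=\lfloor n/(4v)\rfloor$ times, for each class $y$;
- $(0,e_l)$ with each label, repeated $n_3=\lfloor n/(4vr_1)\rfloor$ times, for each $l\le r_1$;
- zero features, until the stream has length $n$.

The last two groups contribute zero gradient at $B_i^0$. We choose the $\xi_y$ to cancel the top $r_0$ rows of the remaining gradient.

The first arrival and the penalty contribute a centered matrix $C_i$ to those rows. It is independent of $Y$, and $\|C_i\|_F\le\sqrt2c_1n+\lambda\rho_1$. Write $X=[\xi_1,\dots,\xi_v]$ and $p(\xi)=\mathrm{softmax}(B_i^\top\xi/\alpha)$. Consider

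$$\Phi(X)=C_i/n_2+\sum_y\xi_y\,(p(\xi_y)-\mathbf1/v)^\top.$$

Its values are centered, and $\|\Phi(X)\|_F\le\|C_i\|_F/n_2+\rho_1\|X\|_F^2/2$. For small enough constants $c_1$ and $c\ge\bar\lambda$, it maps the set of centered matrices of norm at most $1/(1+\rho_1)$ into itself. Brouwer's theorem gives a fixed point. Since $X\mathbf1=0$, this fixed point satisfies

$$C_i+n_2\sum_y\xi_y(p(\xi_y)-e_y)^\top=0.$$

The second arrival therefore depends only on $i$. The resulting objective $F_i$ has

$$\nabla F_i(B_i^0)=(0;\,g_i),\qquad g_i=a\,(U_iY)^\top,\qquad a=n_1\gamma s_0.$$

Each $g_i$ is centered. Writing $\mathrm{avg}$ for the average over $i$,

$$g^2:=\mathrm{avg}\,\|g_i\|_F^2=\frac{a^2k'r_1}{2k}\approx n^2t^2,\qquad\max_i\|g_i\|_F\le a\Lambda\sqrt{vr_1}\lesssim nt. \tag{10}$$

**Joint training improves on $B_i^0$.** Put $N=\lambda+n/r$. The bottom diagonal block of $G$ has norm at most

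$$n_1\gamma^2\|Y\|^2+vn_3\lesssim n/r. \tag{11}$$

Choose $h\approx1/(N+nt)$ with a sufficiently small logarithmic prefactor. By (10), $B_i^0-(0;\,hg_i)$ lies in $\mathcal B$, since $(1-\alpha)\rho\gtrsim1$. By (9) and (11), this step lowers $F_i$ by at least $h\|g_i\|_F^2/2$. Hence

$$\mathrm{avg}\Big[F_i(B_i^0)-\min_{\mathcal B}F_i\Big]\gtrsim\frac{n^2t^2}{N+nt}=n\Psi(t). \tag{12}$$

**A short state improves much less.** Fix the learner's random bits, and let $Z$ be its state after the first arrival. Let $\widehat B_i$ be its output and $\Delta_i$ the bottom block of that output. Then $\Delta_i$ is a function of $(Z,i)$. By (9) and the examples $(0,e_l)$,

$$F_i(B_i^0)-F_i(\widehat B_i)\le-\langle g_i,\Delta_i\rangle-cN\|\Delta_i\|_F^2. \tag{13}$$

The conditional entropy of $Y$ given $Z$ is at least $k'r_1-S-1$ bits. Subadditivity of entropy and Pinsker's inequality, applied to each sign, give $\mathbb E\|\mathbb E[Y\mid Z]\|_F^2\le2(S+1)$. Since $U$ has orthonormal columns,

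$$\sum_i\langle g_i,\Delta_i\rangle=a\Big\langle Y,\sum_iU_i^\top\Delta_i^\top\Big\rangle,\qquad\Big\|\sum_iU_i^\top\Delta_i^\top\Big\|_F^2\le\sum_i\|\Delta_i\|_F^2.$$

Put $\vartheta^2=\mathbb E\,\mathrm{avg}\|\Delta_i\|_F^2\le\rho_1^2$ and $\eta^2=2(S+1)/(k'r_1)$. Conditioning on $Z$ and applying Cauchy–Schwarz gives $|\mathbb E\,\mathrm{avg}\langle g_i,\Delta_i\rangle|\le g\eta\vartheta$. For $\eta\le1$, the expected average of (13) is thus at most

$$g\eta\vartheta-cN\vartheta^2\le\min\{Cg^2\eta^2/N,\ g\eta\rho_1\}\lesssim\eta\,n\Psi(t).$$

If $1\le S\le mr/L^C$ with $C$ large enough, this is at most half the lower bound in (12). Subtract it from (12) and average over the random bits. Some fixed pair $(Y,i)$ then has the claimed expected excess.

For $v=2$, the examples $(x,1)$ and $(-x,2)$ have identical losses. The entire second arrival can therefore be given label 2. ∎

### A.6 Proof of Proposition 3

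**(a) An explicit subspace.** Constants here may also depend on auxiliary parameters, but not on $r$ or $m$. Fix $\varrho>1$. For $h(x)=\sum_j\langle T_j,x^{\otimes j}\rangle$, let $\|h\|_*^2$ be the infimum of $\sum_j\varrho^{2j}\|T_j\|_F^2$ over representations. This is the Hilbert norm of the kernel $(1-\langle x,x'\rangle/\varrho^2)^{-1}$.

For every $\mu$, the kernel operator has trace at most $C$. Its $(m+1)$st eigenvalue is then at most $C/m$, so its leading $m$-dimensional eigenspace $V$ satisfies

$$\mathrm{dist}(f,V)\le C\,\mathcal N(f),\qquad\mathcal N(f):=\inf_h\big(\|h\|_*/\sqrt m+\|f-h\|_\infty\big).$$

Complex functions are allowed, since we can take real parts. Multiplication by $\langle b,x\rangle$ increases either norm by at most a factor $\varrho\|b\|$. Multiplication by $e^{\langle b,x\rangle}$ therefore increases $\mathcal N$ by at most $e^{\varrho\|b\|}$.

On the hyperplane $\mathbf1^\perp$, let $q(\theta)=1/\sum_ye^{\theta_y}$. It decays exponentially. For an imaginary shift $\sigma$ of range at most $p<\pi$,

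$$\Big|\sum_ye^{\theta_y+i\sigma_y}\Big|\ge\cos(p/2)\sum_ye^{\theta_y}.$$

Shift the Fourier contour by the projection of $-(p/2)\,\mathrm{sign}(\xi)$ onto $\mathbf1^\perp$. This gives $|\widehat q(\xi)|\le Ce^{-p\|\xi\|_1/2}$. With a suitable normalization,

$$p_{B,y}(x)=e^{\langle b_y,x\rangle}\int_{\mathbf1^\perp}\widehat q(\xi)\,e^{i\langle B\xi,x\rangle}d\xi,\qquad\|B\xi\|\le\rho\|\xi\|_1/2. \tag{14}$$

If $\rho<\pi$, choose $\varrho\rho<p<\pi$. The bound $\|e^{i\langle b,\cdot\rangle}\|_*\le e^{\varrho\|b\|}$ and (14) give $w_m\le C/\sqrt m$.

If $\rho\ge\pi$, fix $0<\eta<\pi/\rho$ and put $\phi=\arctan\eta<\pi/4$. Choose $\varrho^2\eta\rho<p<\pi$. For $\omega=\|b\|>0$, define $g(z)=\exp(i\omega\varrho^2\tanh z-z^2)$. On $|\mathrm{Im}\,z|\le\phi$ we have $|\mathrm{Im}\tanh z|\le\eta$. Another contour shift gives $|\widehat g(\xi)|\le Ce^{\varrho^2\eta\omega-\phi|\xi|}$.

Let $g_T$ be the inverse transform truncated to $|\xi|\le T$. Then

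$$|g-g_T|\le Ce^{\varrho^2\eta\omega-\phi T}\ \text{ on }\mathbb R,\qquad|g_T|\le Ce^{\varrho^2\eta\omega+(\pi/4-\phi)T}\ \text{ on }|\mathrm{Im}\,z|\le\pi/4.$$

Put $h(s)=e^{z^2}g_T(z)$ with $z=\mathrm{artanh}(s/\varrho^2)$. The disc $|s|\le\varrho$ maps into a fixed compact subset of that strip. Up to constants, the first bound therefore controls $|e^{i\omega s}-h(s)|$ on $[-1,1]$. By Parseval's identity on $|s|=\varrho$, the second controls $\|h(\langle b,\cdot\rangle/\omega)\|_*$. Taking $e^{\pi T/4}=\sqrt m$ gives

$$\mathcal N(e^{i\langle b,\cdot\rangle})\le Ce^{\varrho^2\eta\|b\|}m^{-2\phi/\pi}.$$

Integrate this bound in (14), and let $\eta\uparrow\pi/\rho$.

**(b) A hypercube.** Take $x$ and $w/\rho$ independent and uniform on $\{\pm d^{-1/2}\}^d$. Give $B$ equally many columns $w/2$ and $-w/2$. Then $p_{B,1}(x)=(2/v)\,\mathrm{sigm}(\langle w,x\rangle)$, where $\mathrm{sigm}(s)=1/(1+e^{-s})$.

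This kernel is a convolution on the cube. Its degree-$k$ Walsh coefficient $f_k$ is an eigenvalue of multiplicity $\binom dk$. Average squared distance from an $m$-dimensional space is at least the second-moment eigenvalue tail. So if $d\le r$ and $\binom dk\ge2m$, then

$$w_m^2\ge\tfrac12\tbinom dk f_k^2. \tag{15}$$

Use the identity $\mathrm{sigm}(s)=\frac12+\int_0^\infty\sin(\xi s)/\sinh(\pi\xi)\,d\xi$. For odd $d$ and $k$, it gives

$$|f_k|=\frac{2d}{v\rho}\left|\int_0^\infty\frac{\sin^ku\,\cos^{d-k}u}{\sinh(\pi du/\rho)}\,du\right|.$$

The numerator is nonnegative on $[0,\pi]$ and changes sign under $u\mapsto u+\pi$. For large $d$, this shift at least doubles the denominator. Pairing consecutive intervals shows that the integral is at least half its part over $[0,\pi]$.

Fix $a,\theta$ and take $k=ad+O(1)$. Restricting to $[\theta,\theta+1/d]$ gives $|f_k|\ge c_{a,\theta}\,e^{-dI(a,\theta)}$. Choose the least odd $d$ with $\binom dk\ge2m$. Then $d=(1+o(1))\ln m/\mathrm{Ent}(a)$, which is eventually at most $r$. Now (15) gives $w_m^2\ge m^{1-2I(a,\theta)/\mathrm{Ent}(a)-o(1)}$. Optimize over $a,\theta$.

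**(c) Two choices.** At $a=1/4$ and $\theta=\pi/6$, the expression defining $\beta_+$ equals $\pi^2/(3\rho\,\mathrm{Ent}(1/4))<6/\rho$. At $a=\sin\theta/(\sin\theta+\cos\theta)$, it equals

$$1-\frac{2[\ln(\sin\theta+\cos\theta)-\pi\theta/\rho]}{\mathrm{Ent}(a)}.$$

As $\theta\downarrow0$, the bracket is $(1-\pi/\rho)\theta+O(\theta^2)$, and $\mathrm{Ent}(a)\sim\theta\ln(1/\theta)$. The expression tends to one, and is eventually below one if $\rho>\pi$. ∎

### A.7 Proofs of the Consequences

**Corollary 4.** Let $\epsilon>0$ be small. For $t\le1/r$, we have $rt^2/3\le\Psi(t)\le rt^2$.

For the upper bound, take $m=\lceil n^{1/(1+\beta_-)+\epsilon}\rceil$ and $t=(CLn)^{-1/2}$. Proposition 3(a) gives $t\ge w_m/\sqrt m$ for large $n$. Theorem 2(a) then gives excess at most $r/n$.

For the lower bound, take $m=\lfloor n^{1/(1+\beta_+)-\epsilon}\rfloor\ge r$ and $t=n^{-1/2+\epsilon/4}\le1/r$. Proposition 3(b) gives $t\le w_m/\sqrt m$. By Theorem 2(b), $mr/L^C$ bits leave excess at least $rn^{-1+\epsilon/2}/(3L^C)>r/n$. Let $\epsilon\downarrow0$. The statements about the exponents follow from (7) and Proposition 3. ∎

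**Proposition 5.** Change only the first arrival of Appendix A.5. For each $j\le8k$ and $l\le r_1$, present

$$(\alpha u_j,\ \sqrt{r_1}\,\zeta_{jl}\,e_l)$$

with label 1, repeated $n_1'=\lfloor c_1n/(8kr_1)\rfloor\approx n/(mr)$ times. These features lie in the unit ball because $\sqrt{r_1}|\zeta_{jl}|\le1/K$.

The top gradient remains independent of $Y$. The bottom gradient has the same form as before, with $a=n_1'\sqrt{r_1}\gamma s_0$. Thus (10) holds with $t/\sqrt r$ in place of $t$. The bottom block of $G$ is now diagonal, with entries at most $8kn_1'+vn_3\lesssim n/r$. This replaces (11), which was the only step that needed $m\ge r$ beyond $m\ge L^4$.

Each rounded example in this arrival is determined by $j$, $l$ and one $O(L)$-bit number. The replay learner's state can therefore be encoded in $O(RL)$ bits. The rest of Appendix A.5 applies unchanged and proves the first claim.

For the second claim, take $m=\lfloor\sqrt{n/r}\;n^{-\epsilon}\rfloor$ and $t=n^{-\epsilon/2}/m$. Since $\beta_+\le1$, Proposition 3(b) gives $t\le w_m/\sqrt m$ for large $n$. Also $t/\sqrt r\sim n^{-1/2+\epsilon/2}$. The excess therefore exceeds $r/n$ whenever $R\le mr/L^C$. Let $\epsilon\downarrow0$. ∎
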